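# Imitation in Cooperative Multiarmed Bandits: A Short Proof of the UCB-Partition Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the bound of Landgren, Srivastava, and Leonard for UCB-Partition, a bandit policy in which networked agents imitate leaders. The proof examines a single decision: a leader's last choice of a suboptimal arm. It treats any number of leaders at once and reduces an additive term from cubic to quadratic in the number of agents. For one leader, a second proof needs no concentration bound for the suboptimal arm and lowers the leading constant from 8 to the sharp value 2. We also correct a misprinted exponent in the original statement.**

## I. Introduction

A group that learns by trial and error can save effort if most of its members copy a few well-informed ones. The multiarmed bandit (MAB) problem makes this saving measurable. Agents choose repeatedly among arms with unknown mean rewards, and a policy is judged by how often it chooses inferior arms.

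For a single agent, Lai and Robbins [1] showed that logarithmically many such choices are unavoidable, and Auer *et al.* [2] proved a finite-time logarithmic bound for the Upper Confidence Bound (UCB) policy. Bubeck and Cesa-Bianchi [3, Thm. 2.1] give a streamlined version of that proof. Slivkins [4, Ch. 1] argues from the last time an arm is chosen, for an index tuned to a known horizon. Simchi-Levi *et al.* [5] use the last choice to study regret tails for modified indices that do not know the horizon.

For networks, Kolla *et al.* [6] studied agents who copy an adjacent leader running UCB. Landgren, Srivastava, and Leonard [7] introduced UCB-Partition, which permits chains of imitation. Their proof, the only one of their bound that we know, adapts [2]. It splits the leader's choices at a threshold, transfers that threshold to the pooled sample count, and estimates a triple sum over time and two sample sizes.

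In this paper we replace these steps with one observation. Suppose that a leader's last decision in favor of a suboptimal arm is made at time $t$. If the confidence bounds are correct at that time, then the arm has been sampled little. If they are wrong, the damage is at most about $t$, because the leader does not choose the arm again. Such an error has probability $O(t^{-3})$, so its expected cost is summable.

Section II sets up the problem and the one probability estimate that we need. Section III states the bound of [7] and gives the two proofs. Section IV presents an example establishing sharpness, and Section V concludes.

## II. Background and Problem Formulation

### A. Cooperative MAB Problem with Local Communication

There are $N\ge2$ arms and $M$ agents. The agents are the nodes of a connected undirected graph, and $\mathcal N(k)$ is the set of neighbors of agent $k$. At time $t=1,2,\dots$, agent $k$ chooses an arm $i^k(t)$ and receives a fresh independent draw $r^k(t)\in[0,1]$ from that arm's distribution. Arm $i$ has mean $m_i$, arm $i^*$ has the largest mean, and $\Delta_i=m_{i^*}-m_i$.

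Let $n_i^k(t)$ count the choices of arm $i$ by agent $k$ through time $t$. The group's expected regret at horizon $T\geq 1$ is $\sum_i\Delta_i\sum_k\mathbb E[n_i^k(T)]$.

Some agents are *leaders*. A leader $\ell$ sees its own choices and rewards and those of its neighbors. We consider one leader at a time and suppress $\ell$ in the following notation. Let $\bar n_a(t)$ be the number of rewards from arm $a$ that $\ell$ has seen through time $t$, and let $\bar\mu_a(t)$ be their average. The index of arm $a$ is

$$
Q_a(t)=\bar\mu_a(t)+C_a(t),\qquad C_a(t)=\sqrt{\frac{2\ln t}{\bar n_a(t)}}.
$$

Leaders begin by trying every arm, so the index is defined for $t\ge N$.

### B. Errors of the Confidence Bounds

Hoeffding's inequality [8] states that the average of $s$ i.i.d. variables in $[0,1]$ exceeds its mean by at least $\varepsilon>0$ with probability at most $e^{-2s\varepsilon^2}$. The same bound holds for deviations below the mean.

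For a leader $\ell$, an arm $i$, and $t\ge N$, define the events

$$
U_t=\{Q_{i^*}(t)<m_{i^*}\},\qquad O_t=\{\bar\mu_i(t)>m_i+C_i(t)\}.
$$

The following estimate is the standard union bound used in [3].

**Lemma 1.** *Each of $U_t$ and $O_t$ has probability at most $(|\mathcal N(\ell)|+1)\,t^{-3}\le Mt^{-3}$.*

*Proof.* Without changing the law of the process, let $\ell$ and its neighbors read their rewards successively from one i.i.d. list per arm, taking turns in a fixed order within each timestep. Then $\bar\mu_a(t)$ is the average of the first $s$ entries of list $a$, for some $s\le(|\mathcal N(\ell)|+1)t$. For each fixed $s$, a deviation of $\sqrt{2\ln t/s}$ in a given direction has probability at most $t^{-4}$. Sum over $s$. □

## III. Partition-Based Multi-player MAB

### A. Definitions and Notation

Every agent that is not a leader is a *follower* and is assigned one neighbor to imitate. These assignments lead from each follower to a leader, in a number of steps called the follower's *depth*. The *partition* of a leader $\ell$ consists of $\ell$ and the followers whose assignments lead to it. We write

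- $M_\ell$ for the size of the partition,
- $d_\ell$ for one plus the number of its followers of depth one,
- $D_\ell$ for the largest depth in it, with $\ell$ at depth zero.

In [7] these are $|\mathcal F_j^{\rm rlz}|$, $|\mathcal F_{j\text{-direct}}^{\rm rlz}|$, and $\mathrm{diam}_j^{\rm rlz}$. The set of leaders is $\mathcal L$, and $\sum_{\ell\in\mathcal L}M_\ell=M$.

### B. UCB-Partition Algorithm

The algorithm of [7] has two rules.

(i) Each leader tries every arm once during times $1,\dots,N$. For $t\ge N$, it chooses at time $t+1$ an arm maximizing $Q_a(t)$.

(ii) Each follower picks a random arm at time 1. Afterwards it repeats the previous choice of its assigned neighbor.

Fix a leader $\ell$ and an arm $i$, and abbreviate $n(t)=n_i^\ell(t)$. A follower of $\ell$ at depth $h$ chooses $i^\ell(t-h)$ at every time $t>h$. Hence every agent $k$ in the partition satisfies

$$
|n_i^k(T)-n(T)|\le D_\ell. \tag{1}
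$$

By time $t$, each choice that $\ell$ made before $t$ has been repeated, in its view, by all its followers of depth one. Hence

$$
d_\ell\,n(t-1)\le\bar n_i(t). \tag{2}
$$

### C. The Bound of Landgren, Srivastava, and Leonard

Theorem 1 of [7] concerns a single leader that all its neighbors imitate directly. With $d=d_\ell=|\mathcal N(\ell)|+1$ and $D=D_\ell$, the bound for a suboptimal arm $i$ is

$$
\sum_{k=1}^M\mathbb E[n_i^k(T)]\le\frac{8\ln T}{\Delta_i^2}\cdot\frac Md+M^3\Big(1+\frac{\pi^2}3\Big)+(M-1)D. \tag{3}
$$

The statement in [7] prints $\Delta_i$ where (3) has $\Delta_i^2$. This is a misprint: the proof there uses $\Delta_i^2$, and Example 1 below shows that the inequality as printed is false. One may instead read the printed right-hand side as a bound on the regret $\Delta_i\sum_k\mathbb E[n_i^k(T)]$. That reading follows from (3) because $\Delta_i\le1$.

### D. Expected Cumulative Regret of UCB-Partition

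**Theorem 1.** *For any leaders and follower assignments, any $T\ge1$, and any arm with $\Delta_i>0$, UCB-Partition satisfies*

$$
\sum_{k=1}^M\mathbb E[n_i^k(T)]\le\frac{8\ln T}{\Delta_i^2}\sum_{\ell\in\mathcal L}\frac{M_\ell}{d_\ell}+\frac{\pi^2}{3}M^2+\sum_{\ell\in\mathcal L}(M_\ell-1)D_\ell .
$$

*Proof.* Fix a leader $\ell$. Suppose that $n(T)\ge2$, and let $\tau+1$ be the last time up to $T$ at which $\ell$ chooses $i$. Then $\tau\ge N$ and $n(T)\le n(\tau-1)+2$. If neither $U_\tau$ nor $O_\tau$ occurs, then

$$
m_{i^*}\le Q_{i^*}(\tau)\le Q_i(\tau)\le m_i+2C_i(\tau),
$$

so (2) gives $d_\ell\,n(\tau-1)\le\bar n_i(\tau)\le8\ln T/\Delta_i^2$. Otherwise we use $n(\tau-1)\le\tau$. In both cases, and trivially when $n(T)\le1$,

$$
n(T)\le\frac{8\ln T}{d_\ell\Delta_i^2}+2+\sum_{t=N}^{T}t\,\mathbf 1\{U_t\cup O_t\}. \tag{4}
$$

By Lemma 1, the last two terms have total expectation at most $2+2M\sum_{t\ge2}t^{-2}\le M\pi^2/3$. By (1), the partition of $\ell$ chooses $i$ at most $M_\ell\,n(T)+(M_\ell-1)D_\ell$ times. Take expectations and sum over $\ell$. □

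**Corollary 1.** *The bound (3) holds, as does its extension to several leaders [7, Corollary 1] with the same correction of the exponent.*

*Proof.* Both follow from Theorem 1 on replacing $M^2\pi^2/3$ by the larger quantity $M^3(1+\pi^2/3)$. □

**Remark 1.** The chain of index inequalities is the usual one, but here it is applied only once. The proofs in [2], [3], [7] fix a threshold and decompose the count into choices made before and after it. That decomposition is absent here, and the delay in the leader's observations costs only the "$+2$".

The argument in [4] also uses the last choice, but it requires the confidence bounds to hold at all times simultaneously. This is unavailable with $\ln t$ in the index, since the probability of an early error does not decrease with $T$. The weight $t$ in (4) removes the requirement. Note that (4) holds on every sample path, so $\tau$ need not be a stopping time.

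**Remark 2.** Rule (i) follows the timing convention of [6]. If the choice at time $t+1$ uses $\ln(t+1)$ instead, the proof of Theorem 1 is unchanged, because $\tau+1\le T$ and Lemma 1 still holds.

### E. A Sharp Constant from One Confidence Bound

In the setting of (3), we can dispense with $O_t$ as well. The next proof uses only the mean and the nonnegativity of the rewards of arm $i$.

Its method, Wald's identity [9] combined with a linear bound on a square root, is familiar from first-passage problems. Ren and Zhang [10] use it in a boundary-crossing lemma for Gaussian bandits with a known horizon. The asymptotic constant 2 is also known for single-agent indices of this type; see [11, Ch. 8].

**Theorem 2.** *In the setting of (3), for any $T\ge1$ and any arm with $\Delta_i>0$,*

$$
\sum_{k=1}^M\mathbb E[n_i^k(T)]\le\frac{2\ln T}{\Delta_i^2}\cdot\frac Md+\frac{8M\sqrt d}{\Delta_i}+(M-1)D .
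$$

*Proof.* Run the algorithm through time $T+1$. Put $b=\bar n_i(T+1)$ and

$$
S(t)=\sum_{s=1}^{t}\ \sum_{k\in\mathcal N(\ell)\cup\{\ell\}}\mathbf 1\{i^k(s)=i\}\,\big(m_{i^*}-r^k(s)\big).
$$

Conditioning each summand on the arm chosen gives $\mathbb E[S(T+1)]=\Delta_i\mathbb E[b]$.

Let $B$ count the times $t$ with $N\le t\le T$ at which $U_t$ occurs. A probability is at most its square root, so Lemma 1 gives $\mathbb E[B]\le\sqrt d\sum_{t\ge2}t^{-3/2}\le2\sqrt d$.

Let $\tau$ be the last time in this range such that $i^\ell(\tau+1)=i$ and $U_\tau$ does not occur, with $\tau=0$ if there is none. If $\tau>0$, then $Q_i(\tau)\ge m_{i^*}$. Multiplying by $\bar n_i(\tau)$ gives $S(\tau)\le\sqrt{2b\ln T}$, which also holds if $\tau=0$.

During times $\tau+1,\dots,T+1$, the leader chooses $i$ at most $B+1$ times. The one choice not counted by $B$ is at time $\tau+1$, or during initialization if $\tau=0$. Each neighbor therefore chooses $i$ at most $B+2$ times in this period. Every choice adds at most 1 to $S$, so

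$$
S(T+1)\le\sqrt{2b\ln T}+d(B+2)\le\frac{\Delta_i b}{2}+\frac{\ln T}{\Delta_i}+d(B+2).
$$

Taking expectations and using (2) and $\mathbb E[B]+2\le4\sqrt d$, we obtain

$$
d\,\mathbb E[n(T)]\le\mathbb E[b]\le\frac{2\ln T}{\Delta_i^2}+\frac{8d\sqrt d}{\Delta_i}.
$$

The result now follows from (1). □

Theorem 2 gives a second complete proof of (3). The case $T=1$ is trivial. For $T\ge2$ we have $4\le6\ln T$, so the arithmetic-geometric mean inequality gives

$$
\frac{8\sqrt d}{\Delta_i}\le\frac4{d\Delta_i^2}+4d^2\le\frac{6\ln T}{d\Delta_i^2}+M^2\Big(1+\frac{\pi^2}3\Big).
$$

## IV. Illustration

In this section we show that neither the constant 2 nor the exponent of $\Delta_i$ can be lowered, whatever the graph.

**Example 1 (*Constant Rewards*).** In the setting of (3), let arm 1 always pay $1$ and arm $i=2$ always pay $1-\Delta$, where $0<\Delta\le1$. The events $U_t$ and $O_t$ never occur, so (4) gives $n(T)\le K:=8\ln T/\Delta^2+2$ on every sample path.

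Take $T$ large, and let $t+1$ be the last time up to $T$ at which the leader chooses arm 1. Both $t$ and $\bar n_1(t)$ are at least $T-K-1$. The inequality $Q_2(t)\le Q_1(t)$ therefore gives

$$
C_2(t)\le\Delta+C_1(t)=\Delta+o(1)
$$

as $T\to\infty$, uniformly over sample paths. Thus $\bar n_2(T)\ge(2-o(1))\ln T/\Delta^2$. By (1),

$$
\sum_{k=1}^Mn_2^k(T)\ge\frac Md\,\bar n_2(T)-2MD\ge(2-o(1))\,\frac{\ln T}{\Delta^2}\cdot\frac Md .
$$

This matches the leading term of Theorem 2. If $\Delta<1/4$, then $2/\Delta^2>8/\Delta$, so the inequality as printed in [7] fails for large $T$.

## V. Final Remarks

We derived the UCB-Partition bound from Hoeffding's inequality and one decision of each leader. The graph enters only through the number of rewards a leader sees and the counting relations (1) and (2).

For a single leader, concentration for the best arm alone suffices and yields the sharp leading constant. That argument uses the fact that, after the first timestep, every sample the leader sees results from one of its own choices. Extending it to leaders that observe other partitions is a natural next step.
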